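# Exact Transport and Graph-Cut Inference with Factorwise Oracles in Subquadratic Time per Copy of a Shared Template

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured models of large output domain reuse one dense template in many factors, so the network on which inference runs is much larger than its description. We consider minimum-cost flow networks made of $N$ copies of a $K$-node template, glued along nodes in any way, together with $O(NK)$ further arcs. For feasible instances with $K\le N\le K^{O(1)}$ and polynomially bounded integer data, we compute the exact optimal cost and optimal node potentials in randomized time $O(NK^{2-c})$ for an absolute constant $c>0$. The network itself can have $\Theta(NK^2)$ arcs. The method reduces the problem to passes of a Factorwise Summation Oracle (FSO). For general costs the oracle uses the recent subcubic Exact Triangle algorithm of Alman and Vassilevska Williams, and we show that such an algorithm is necessary.

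Two consequences, again for polynomially bounded integer data, are the following. Any $n\ge k$ optimal transport problems with a common $k\times k$ cost matrix can be solved exactly, plans included, in time $O(nk^{2-c})$. Exact MAP inference with $k$ labels, arbitrary unary terms and a shared submodular pairwise table takes time $O(mk^{1.843})$ on any graph with $k\le m\le k^{O(1)}$ edges.

## 1 Introduction

Training a structured predictor calls for inference on every example, many times over. When a factor has $K^2$ entries and occurs $N$ times, exact inference ordinarily examines $NK^2$ entries. Yet the factors share their parameters, and the whole input has size $O(NK+K^2)$. Yen et al. [21] exploited this sharing through Factorwise Maximization Oracles, which search data structures built once per template. Their aim was a cost sublinear in the factor domain or in the number of factors. Their savings depend on messages being sparse, and their iteration bound involves instance-dependent condition numbers. This leaves a basic question: does sharing a template make exact global inference sublinear in the worst case?

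One line of work speeds up network flow, which underlies matching, transport and graph-cut inference. Optimal transport takes nearly quadratic time [4], and minimum-cost flow takes time almost linear in the number of arcs [6]. In our setting this is $(NK^2)^{1+o(1)}$, the best exact bound we know of. The same bound applies to the graphs that encode multi-label submodular energies [11, 15], for which [1] reduces the memory requirement. A second line shares work through matrix products. Batched Sinkhorn iterations [9] do so, but solve a regularized problem. Trabelsi [16, 17] uses matrix products to verify many maximum-flow values in one graph, most recently from certificates based on node potentials. Those certificates must be supplied, and the arcs have no costs.

This paper makes two contributions. The first is a reduction. If certain sums over a factor can be computed in amortized time $K^\beta$, then the dual of minimum-cost flow can be solved exactly in time $NK^{1+\beta/2+\epsilon}$, however the factors overlap. The second is a realization of these sums with $\beta<2$ for every shared template. Both are randomized and assume $K\le N\le K^{O(1)}$ and polynomially bounded integer data. Neither assumes sparsity, a margin or a condition number.

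The results are asymptotic, and the saving in the exponent for general costs is very small. For a general network we obtain the optimal value and potentials; explicit flows are recovered for transport problems. For learning, the results bound the cost of a pass of inference and leave the number of passes unchanged.

## 2 Problem Formulation

Let $x\in\mathbb R^{\mathcal V}$. Each factor $f\in[N]$ has a scope $\pi_f:[K]\to\mathcal V$, not necessarily injective, and the scopes cover $\mathcal V$. Within a factor we write $x_a$ for $x_{\pi_f(a)}$. Each ordered pair $e=(a,b)$, $a\ne b$, of each factor has a capacity $c_e\ge0$ and an offset $d_e$. We minimize

$$F(x)=\langle\theta,x\rangle+\sum_e c_e\,|t_e(x)|,\qquad t_e(x)=x_a-x_b-d_e. \tag{1}$$

**Assumption A.** We have $K\le N\le K^{O(1)}$. The entries of $\theta,c,d$ are integers of magnitude at most $U\le K^{O(1)}$, and $F$ is bounded below. Each factor is either a copy of one given template $(c,d)$, or is *sparse*, with $O(K)$ explicitly listed nonzero entries.

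By linear programming duality, a feasible flow problem with supplies $\varsigma$, capacities $c$ and costs $d$ has optimal cost
$$\max_x\ \langle\varsigma,x\rangle-\sum_e c_e\max\{t_e(x),0\}.$$
Since $2\max\{t,0\}=|t|+t$, this has the form (1). Any $O(NK)$ further arcs fit into $O(N)$ sparse factors.

**Notation.** Put $M=NK$, $P=NK^2$ and $F^*=\min F$. Fix a small constant $\gamma\le1/100$ and a power of two $q\in[K^\gamma,2K^\gamma)$. We take $K$ large.

- $\hat O(\cdot)$ hides factors $K^{o(1)}$.
- Constants may depend on $\gamma$ and on the exponents in Assumption A, but the exponent in $q^{O(1)}$ is always absolute.
- "With high probability" means with probability $1-K^{-C}$ for any desired constant $C$.
- $B_\Phi(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle$ is the Bregman divergence.

A set of pairs in a factor is *simple* if it is defined by a Boolean formula in $O(1)$ tests of the forms
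$$\text{bit } j \text{ of } c_{ab} \text{ is } 1,\qquad u_a-u'_b\le0,\qquad u_a-u'_b\le d_{ab}.$$
The vectors $u,u'$ have $O(\log K)$-bit entries and may differ between tests and between factors.

One **pass of the FSO** receives, for every factor, a simple set $E$, a vector $u$ and a rate $\rho$ with $\rho|E|\le\hat O(Kq)$. It returns:

1. for every row $a$, the sums of $1$, $u_b$ and $d_{ab}$ over $(a,b)\in E$, and the analogous column sums;
2. a sample containing each pair of $E$ independently with probability $\rho$.

The FSO has *exponent* $\beta\in[1,2]$ if, for every fixed $\gamma$, a pass takes time $\hat O(qNK^\beta)$ and succeeds with high probability.

## 3 Template-Decomposed Inference

We follow a path of smoothed problems in about $D$ steps. Each step uses a few FSO passes, and handles explicitly only the pairs whose endpoints move far relative to each other. An added regularizer charges each such pair to a decrease of the objective. The total decrease is about $P/D$, so the running time is about $DNK^\beta+P/D$. The main difficulty is to keep the regularizer small at the unknown optimum while the smoothing is removed.

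### 3.1 Scale Refinement with Lazy Listing

Let $L=\Theta(\log K)$ be a sufficiently large power of two. Let $\psi$ be the even convex $C^1$ function with
$$\psi(t)=|t|\ \ (|t|\ge L),\qquad \psi''(t)=2^{-\min\{\lfloor|t|\rfloor+1,\,L-1\}}\ \ (|t|<L).$$
Then $0\le\psi(t)-|t|\le2$. The function $s\psi(t/s)$ is jointly convex in $(t,s)$, is nondecreasing in $s$, and tends to $|t|$ as $s\to0$.

**Designs.** A *group* belongs to one factor. It consists of a simple set $E$, a capacity $c$, a scale $s$, a partition of $[K]$, and an anchor $p\in\mathbb R^K$. Every $e\in E$ must have both endpoints in one part and satisfy $|t_e(p)|\le q^3s$.

A *design* $\mathcal G$ has $\hat O(1)$ groups per factor, and the capacities of the groups containing $e$ sum to $c_e$. It defines
$$F_{\mathcal G}(x)=\langle\theta,x\rangle+\sum_{g\in\mathcal G}\sum_{e\in E_g}c_gs_g\,\psi\big(t_e(x)/s_g\big)\ \ge\ F(x).$$

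In a group, put $r_a=(x_a-p_a)/s$, and write $a\sim b$ for distinct indices in the same part. Let $J=O(1)$ satisfy $q^J\ge PK$. The *spread* and the *regularizer* are
$$S(x)=\sum_g\sum_{a\sim b}|r_a-r_b|,\qquad H(x)=\sum_g\sum_{a\sim b}\sum_{j=0}^J\psi\Big(\frac{r_a-r_b}{q^j}\Big). \tag{2}$$
Thus $S\le H\le\hat O(P+S)$.

---

**Algorithm 1: Scale Refinement**

0. For each factor and bit $j$, create a group from the pairs whose capacity has bit $j$. Give it capacity $2^j$, the one-part partition, anchor $0$, and a power-of-two scale $s_0\in[MU,2MU)$. Set $x=0$ and $\Gamma=2PUs_0$.

While $\Gamma>1/K$, perform step 1 and then $\lceil3/\gamma\rceil$ *rounds* of steps 2–5. Empty groups are discarded.

1. Divide $\Gamma$ and all scales by $q$. Mark all groups *pending*.
2. Halve all scales.
3. For each pending group, set $m=|E|$ and $s'=qLs$, and let $c'$ be $\Gamma/(Nms')$ rounded down to a power of two. If $c\le c'$, multiply its scale by $q$ and mark it *settled*.
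4. Form a temporary design by moving capacity $c'$ of each pending group into a copy of that group with scale $s'$. Update $x$ by path following on this design (Lemma 4).
5. Split each pending group into three:
   - Pairs with $|t_e(x)|\ge s'$ settle at scale $qs$, with the old partition and anchor.
   - Apply Lemma 1, with size bound $m$, to the other pairs. Those inside a resulting part settle at scale $s$, with the new partition and anchor $x$.
   - The rest stay pending, with the old partition and anchor.

Return $\lfloor x+\xi\mathbf 1\rfloor$, with $\xi$ uniform in $[0,1)$.

---

**Links.** Path following minimizes functions of the form
$$\Phi(x)=\text{affine}(x)+\sum_e w_e\,\psi(\tau_e(x)). \tag{3}$$
The summands, called *links*, come from $\hat O(1)$ groups per factor, where $E=\emptyset$ is now allowed. A group has *real* links $\tau_e=t_e/s$ for $e\in E$, with a common weight in $[0,2^L]$. It also has all its *auxiliary* links from (2), with a common weight in $[1,q]$. Giving real links level $j=0$, every link satisfies
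$$\tau_e=(r_a-r_b)/q^j+o_e,\qquad |o_e|\le q^3. \tag{4}$$
A *family* consists of a group's real links, or of its auxiliary links at one level.

**Sparse Model.** Fix a point $x^0$, and mark values at $x^0$ with a superscript $0$. A *hub* has a new variable $\zeta$, initially zero, a unit of length, and a set of members. For a member $a$, let $\sigma_a=(x_a-x_a^0)/\text{unit}$. Each member contributes a *spring* $\kappa_a(\sigma_a-\zeta)^2$. There are two kinds of hub.

- *Windows.* For each group, part $C$, level $k\in\{0,\dots,J\}$ and integer $i$, the set $W=\{a\in C: iq^k\le r_a^0<(i+2)q^k\}$, if nonempty, is a hub. It has unit $sq^k$ and weights $\kappa_a=|W|$. Its springs are called *sensors*.
- *Stars.* A link is *near* if $|\tau_e^0|<2L$. For such a link put $h_e=1+w_e2^{-\lfloor|\tau_e^0|\rfloor}$. By (4), its endpoints share a window of level $\min\{j+4,J\}$. Classify near links by family, by $\lfloor|\tau_e^0|\rfloor$, and by the parity of $i$ for that window, choosing even if possible. In each class, apply Lemma 1 repeatedly to the unassigned links, with $m$ their number. Assign each link to the first part containing both endpoints. This ends after $O(1)$ applications. Each part is a hub of unit $sq^j$, with $\kappa_a=4\sum h_e$, the sum being over its unlisted links at $a$.

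Springs of weight zero are omitted. Windows of one level and parity are disjoint, so each star lies in a single window. There are $\hat O(M)$ springs; let $Q$ be their sum. The model is
$$\Psi=\Phi(x^0)+\langle\nabla\Phi(x^0),x-x^0\rangle+Q+\sum_{e\text{ listed}}w_eB_\psi(\tau_e,\tau_e^0). \tag{5}$$
Initially no link is listed. Listing a link adds its exact term to (5) and removes its share of the star weights.

Each term of $\Psi$ has a *length* per unit of its argument. A spring has length $\sqrt{\kappa_a}$. A listed link has length
$$u_e(\tau)=(1+|\tau|)^{-1}+\big(w_e2^{-|\tau|}\big)^{1/2}.$$
Set $\eta=q^{-16}$, $\eta'=q^{-11}$ and $\varepsilon=\eta/q$.

---

**Algorithm 2: Descent with Lazy Listing**

1. Compute $\nabla\Phi(x^0)$ and the hubs with the FSO. Load $\Psi$ into the min-ratio cut structure of Appendix A, with one edge per term and detection threshold $\varepsilon$.
2. While the reported ratio $\bar g/\bar u$ is at most $-\eta$:
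   - Shift the reported cut by $\varepsilon/\bar u$, rounded down to a power of two.
   - Refresh the stored derivative and length of every reported term.
   - If a reported sensor $(a,W)$ has $|\sigma_a-\zeta|\ge\eta$, delete it, and list all links of its group between $a$ and $W$.
3. Return the current point $x^1$.

---

### 3.2 Summation via Factorwise Summation Oracles (FSO)

A pass treats all factors at once, which is where the shared template helps. Appendix C gives the details of two realizations.

**Template without Offsets.** If the template has $d=0$, the comparison tests select ranges of columns. Large ranges are handled for all factors by matrix products, and small ranges are scanned, as in Matoušek's dominance product [14]. This gives $\beta=(1+\omega)/2$, where $\omega<2.3716$ is the matrix multiplication exponent [20].

**Template with Arbitrary Offsets.** A test now involves three numbers, indexed by $(f,a)$, $(f,b)$ and $(a,b)$. The *Exact Triangle* problem asks whether three $K\times K$ integer matrices have indices with $X_{fa}+Y_{fb}+Z_{ab}=0$. We use the following known result.

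**Fact 1.** *There is an absolute $\delta\in(0,1)$ such that, for polynomially bounded integer matrices, all the counts $|\{b:X_{fa}+Y_{fb}+Z_{ab}=0\}|$ can be computed with high probability in time $O(K^{3-\delta})$.*

Truly subcubic detection is due to the 2026 preprint of Alman and Vassilevska Williams [2]. It extends to detection for all $(f,a)$ by [18], and to counting by [5]. Hashing modulo random primes makes $\delta$ independent of the polynomial bound. Fact 1 gives $\beta=2-\delta/2$.

### 3.3 Complexity Analysis

The descent in Algorithm 2 adapts the $\ell_1$ method and data structure of [3], which are also used as a black box in [13]. Expanders were used to control potential differences in dense graphs in [4]. Certifying most remaining pairs from a uniform sample is in the spirit of [8].

**Theorem 1** (Reduction to the FSO). *Suppose Assumption A holds and the FSO has exponent $\beta$. For every fixed $\epsilon>0$, an integer minimizer of (1) and its value can be found with high probability in time $O(NK^{1+\beta/2+\epsilon})$.*

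**Theorem 2** (Shared templates). *Under Assumption A, an integer minimizer of (1) and its value can be found with high probability:*

*(a) in time $O(NK^{2-c})$, where $c=\delta/5$ and $\delta$ is the constant of Fact 1;*

*(b) in time $O(NK^{(5+\omega)/4+\epsilon})$ for every fixed $\epsilon>0$, and hence in time $O(NK^{1.843})$, if the template has $d=0$. Sparse factors may still have offsets, and Fact 1 is not used.*

**Theorem 3** (Converse). *Any algorithm that computes $F^*$ under Assumption A in time $O(NK^{2-c})$, with $0<c\le1$, solves Exact Triangle on $k\times k$ polynomially bounded integer matrices in time $O(k^{3-c})$.*

## 4 Applications

In this section all data are integers of magnitude $k^{O(1)}$, and all algorithms succeed with high probability. We pad with empty factors to ensure $N\ge K$. Independent instances are processed in batches of $O(k)$.

**Corollary 1** (Optimal transport). *Given a $k\times k$ cost matrix and $n\ge k$ pairs of nonnegative histograms, with equal masses in each pair, optimal plans for all pairs can be computed in time $O(nk^{2-c})$.*

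*Proof.* Put $Z=k^2+1$ and multiply all masses by $Z$. Add $k$ to each supply, $1$ to each of the first $k-1$ demands, and $k^2-k+1$ to the last demand. A balanced node set omitting the last sink must be empty, as one sees modulo $Z$. By complementation, no nonempty proper node set is balanced. Every feasible plan therefore has connected, spanning support.

Replace the costs by $Z'd_{ab}+\xi_{ab}$, with independent uniform $\xi_{ab}\in\{0,\dots,\Xi\}$. Take $Z'$ larger than $\Xi$ times any total mass. The isolation lemma [12] says that distinct linear forms in $\ell$ variables, with coefficients in $\{0,\dots,T\}$, have a unique minimum at such a random point except with probability $O(T\ell/\Xi)$. Apply it to the integer plans that are optimal for $d$. For polynomially large $\Xi$, every instance then has a unique optimal plan, whose support is a spanning tree.

Apply Theorem 2(a) to disjoint copies of the bipartite template, with capacities exceeding the total mass. Optimal potentials satisfy $t_e\le0$, with equality on the tree. Another tight arc would close a zero-cost cycle and contradict uniqueness. So one FSO pass with $\rho=1$ lists the tree.

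Route the original masses on this tree. If an arc carries $z\in\mathbb Z$, its positive perturbed flow is within $k^2<Z$ of $Zz$, so $z\ge0$. The plan uses only tight arcs and is therefore optimal for the perturbed costs. By the choice of $Z'$, it is optimal for the original costs. ∎

**Corollary 2** (Factors of large domain). *Consider a graph with $k\le m\le k^{O(1)}$ edges and no isolated vertices. Suppose the $k\times k$ table $T$ is submodular, that is,*
$$\Delta_{ab}=T(a{+}1,b{+}1)-T(a{+}1,b)-T(a,b{+}1)+T(a,b)\le0.$$
*For arbitrary unary terms, a labeling minimizing $\sum_v\theta_v(y_v)+\sum_{uv}T(y_u,y_v)$ can be found in time $O(mk^{1.843})$.*

*Proof.* Use the encoding $z_{v,a}=\mathbf 1[y_v>a]$ of [11, 15]. Up to affine terms,
$$T(y_u,y_v)=\tfrac12\sum_{a,b}|\Delta_{ab}|\,|z_{u,a}-z_{v,b}|,$$
which is a template without offsets. Write $z=x-x_0$ for a root variable $x_0$. Penalize violations of $1\ge z_{v,1}\ge\dots\ge z_{v,k-1}\ge0$ by hinge terms in $O(m)$ sparse factors. A point with total violation $\nu$ is within $O(\nu)$ of a feasible point in every coordinate. Polynomially large penalties are therefore exact, and Theorem 2(b) applies. ∎

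This covers every convex prior $T(a,b)=\varphi(a-b)$, and loss-augmented inference for the Hamming loss.

**Corollary 3** (Large number of factors). *Consider $n\ge k$ examples of a fully connected model on $k$ binary labels, with arbitrary unary scores and shared pairwise scores $V_{ab}$ of either sign. The values and optimal node marginals of all their local LP relaxations can be computed in time $O(nk^{1.843})$.*

*Proof.* After eliminating the pair marginals and rescaling, the LP minimizes over $p\in[0,1]^k$ a function
$$\Lambda(p)=\langle\theta,p\rangle+\sum_{V_{ab}>0}V_{ab}|p_a-p_b|+\sum_{V_{ab}<0}|V_{ab}|\,|p_a+p_b-1|.$$
Following roof duality [10], minimize instead, over $z,z'\in[0,1]^k$,
$$\langle\theta,\mathbf 1+z-z'\rangle+\sum_{V_{ab}>0}V_{ab}\big(|z_a-z_b|+|z'_a-z'_b|\big)+\sum_{V_{ab}<0}|V_{ab}|\big(|z_a-z'_b|+|z'_a-z_b|\big).$$
This is at least $2\Lambda((\mathbf 1+z-z')/2)$, with equality when $z'=\mathbf 1-z$. Enforce the box as in Corollary 2 and apply Theorem 2(b). ∎

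## 5 Appendix A: Tools

Let $\chi(t)=\min\{t^2,|t|\}$. It is within a factor of two of a convex function, so Jensen's inequality holds for it up to a constant. It satisfies $\chi(a+b)\le4\chi(a)+4\chi(b)$ and $|a|\le1+\chi(a)$, as well as $\chi(\lambda a)\le\lambda^2\chi(a)$ for $\lambda\ge1$. Considering $|b|\le1$ and $|b|>1$ separately gives
$$|ab|\le a^2/\vartheta+\vartheta\chi(b)\quad\text{whenever }|a|\le\vartheta. \tag{6}$$
In particular, $\sqrt\kappa\,|b|\le1+\kappa\chi(b)$ for $\kappa\ge1$. Integrating $\psi''$ gives
$$B_\psi(t+v,t)\ge2^{-|t|-3}\chi(v)\quad\text{for }|t|\le L-1. \tag{7}$$

**Fact 2** (Min-ratio cuts; [3, Section 5]). *Consider a graph of size $K^{O(1)}$ with edge lengths $u$ between $K^{-O(1)}$ and $K^{O(1)}$, a polynomially bounded gradient $g\perp\mathbf 1$, node potentials, and a threshold $\varepsilon$. A deterministic data structure supports edge insertions and deletions, transfers of gradient between nodes, and potential queries. It maintains a cut $C$, the value $\bar g=g(C)\le0$ and a number $\bar u\ge u(\partial C)$ such that*
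$$\frac{\bar g}{\bar u}\le\frac1\alpha\min_v\frac{\langle g,v\rangle}{\sum_{ab}u_{ab}|v_a-v_b|},\qquad\alpha=\hat O(1).$$
*It can raise the potentials on $C$ by any amount up to $1/\bar u$. It then reports a set containing every edge whose length times potential difference has changed by at least $\varepsilon$ since the edge was inserted or last reported. Each operation and report takes amortized time $\hat O(1)$, and there are amortized $\hat O(1/\varepsilon)$ reports per shift.*

**Fact 3** (Expander decomposition [7]). *Given a multigraph with $h$ edges and $\nu\in(0,1)$, one can deterministically partition its vertices, in time $h^{1+o(1)}\nu^{-O(1)}$, so that at most $\nu h$ edges cross and every piece induces a graph of conductance at least $\nu/h^{o(1)}$.*

**Lemma 1** (Clustering). *Let $E$ be a set of at most $m$ pairs in a factor, where $m\ge1$. Let $E'$ be a sample at rate $\rho=\min\{1,Kq\log^2K/m\}$. From $E'$ one can compute a partition of $[K]$ such that, with high probability, the time is $Kq^{O(1)}$ and:*

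*(i) at most $m/q$ pairs of $E$ cross the partition, and each part lies in a connected component of $E$;*

*(ii) for all $v\in\mathbb R^K$,*
$$\sum_C\min_z\sum_{a\in C}\big(1+\rho\deg_E(a)\big)\chi(v_a-z)\le\hat O(q^2)\sum_{(a,b)\in E'}\chi(v_a-v_b).$$

*Proof.* With high probability, $|E'|\le2\rho m$ and $\rho\deg_E(a)\le O(\log K)(1+\deg_{E'}(a))$ for all $a$. Also, every partition cutting more than $m/q$ pairs of $E$ cuts more than $\rho m/(2q)$ pairs of $E'$. This is trivial if $\rho=1$. Otherwise it fails for a fixed partition with probability $\exp(-\Omega(K\log^2K))$, and there are at most $K^K$ partitions.

Apply Fact 3 to $E'$ with $\nu=1/(20q)$. Turn into a singleton each vertex that has less than half its degree inside its piece. This multiplies the number of crossing edges by at most five, leaving at most $\rho m/(2q)$. This proves (i).

Consider an original piece, with conductance at least $\phi=1/\hat O(q)$ and internal degrees $\deg(a)$. Shift $v$ so that its degree-weighted median is zero, and put $X=\sum_a\deg(a)\chi(v_a)$. Integrating the conductance bound over the level sets of $\operatorname{sign}(v)\chi(v)$ gives
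$$\phi X\le\sum_{ab}2\mu_{ab}|v_a-v_b|,\qquad\mu_{ab}=\min\{1,\max(|v_a|,|v_b|)\}.$$
Use (6) with $\vartheta=4/\phi$, together with $\mu_{ab}^2\le\chi(v_a)+\chi(v_b)$. The right side is at most $\phi X/2+(8/\phi)\sum_{ab}\chi(v_a-v_b)$. Hence $X\le16\phi^{-2}\sum_{ab}\chi(v_a-v_b)$.

Every vertex left in a nonsingleton part has $1+\rho\deg_E(a)\le O(\log K)\deg(a)$. Singleton parts contribute zero, so (ii) follows. ∎

**Conventions.** We analyze the process in which each call to the FSO or to Lemma 1 is conditioned on success. It can be coupled to agree with the real process with high probability. The conditioning changes the expectation of a nonnegative sample sum by at most a constant factor.

Scales and shifts are powers of two, and lengths are needed only up to a factor of two. Lemma 4 keeps all link arguments polynomially bounded. Consequently all lengths are at least $K^{-O(1)}$, all shifts are polynomially bounded, and all numbers have $O(\log K)$ bits. The weights in (3) are polynomially bounded, and $L$ is chosen so that they are at most $2^L$.

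## 6 Appendix B: Analysis of Scale Refinement

### 6.1 Proof of Theorem 1

The first lemma shows that the auxiliary links resist the motion of every pair. For a displacement $v$, let $v_e$ be the change in $\tau_e$. Within a hub, $v_a$ is measured in the unit of that hub.

**Lemma 2** (Stiffness). *Let $\Phi$ have the form (3), let $x$ have spread at most $PK$, and put $B=B_\Phi(x+v,x)$. Define windows, near links and $h_e$ at $x$. Each of the sums*
$$\sum_W\sum_{a,b\in W}\chi(v_a-v_b),\qquad\sum_e\chi\Big(\frac{v_e}{1+|\tau_e|}\Big),\qquad\sum_{e\text{ near}}h_e\chi(v_e)$$
*is at most $\hat O(q^8)B$.*

*Proof.* Two members of a level-$k$ window have an auxiliary level-$k$ link with argument of magnitude at most $2$. They share at most two windows of that level. So (7) bounds the first sum.

For a link of level $j$, let $k\ge0$ be least with $|r_a-r_b|\le q^k$. Then $k\le J$, and (4) gives
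$$q^k\le q^{j+4}(1+|\tau_e|). \tag{8}$$
Thus $|v_e|/(1+|\tau_e|)$ is at most $q^4$ times the displacement of the pair's auxiliary level-$k$ link. A pair has $O(1)$ links in a group, so (7) bounds the second sum.

If $w_e2^{-|\tau_e|}\ge2$, then $|\tau_e|\le L-1$. In that case (7) bounds $h_e\chi(v_e)$ by a constant times the link's own divergence. Any other near link has $h_e\le5$ and $|\tau_e|<2L$, so the second sum covers it up to a factor $O(L^2)$. ∎

**Lemma 3** (Progress of one descent). *Let $\Phi$ have the form (3) and be bounded below. Suppose every $x$ with $\Phi(x)\le\Phi(x^0)$ has spread at most $PK$. Then Algorithm 2 has $\Delta:=\Phi(x^0)-\Phi(x^1)\ge0$ and takes time $(NK^\beta+\Delta)q^{O(1)}$. With $A=q^{17}$, every $y$ fixed before the call satisfies*
$$\mathbb E\big[\tfrac12B_\Phi(y,x^1)+\Phi(x^1)\big]\le\Phi(y)+\tfrac14B_\Phi(y,x^0)+M+A\,\mathbb E\Delta. \tag{9}$$

*Proof.* **Step 1: Accuracy of stored values.** Every term $\varphi$ of the model, with length $u$, satisfies $\varphi''\le2u^2$ and $|u'|\le O(L)u^2$. For links, the second inequality follows by treating $|\tau|\le2L$ and $|\tau|>2L$ separately. In the latter range, $w_e2^{-|\tau|}\le2^{-|\tau|/2}$.

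One shift has total stored length at most $\varepsilon$. Each argument is therefore always within $2\varepsilon/\tilde u$ of its stored value, where $\tilde u$ is its stored length. Hence $u=\Theta(\tilde u)$, and the stored derivative has error $O(\varepsilon)\tilde u$.

It follows that every shift lowers $\Psi$ by at least $\eta\varepsilon/2-O(\varepsilon^2)\ge\eta\varepsilon/4$. At termination, every direction $v$, including its hub coordinates, satisfies
$$-\langle\nabla\Psi,v\rangle\le\hat O(\eta)\sum_{\text{terms }i}u_i|v_i|, \tag{10}$$
where $v_i$ is the change in the argument of term $i$.

**Step 2: Unlisted links.** An undeleted sensor always has $|\sigma_a-\zeta|\le\eta+2\varepsilon\le2\eta$. If a link is unlisted, both its endpoints still have their sensors in every window they share. By (8),
$$|\tau_e-\tau_e^0|\le4\eta q^4(1+|\tau_e^0|).$$
An unlisted link that is not near therefore stays in one linear piece of $\psi$, and its divergence is zero.

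A star member of positive weight has an unlisted link inside the star's window, so it still has its sensor there. Consequently, in every hub, the values $\sigma_a$ of members of positive weight differ by at most $4\eta q^4\le\eta'$.

For an unlisted near link we thus have $|\tau_e-\tau_e^0|\le\eta'$, and $w_e\psi''\le2h_e$ between these two arguments. Hence
$$w_eB_\psi(\tau_e,\tau_e^0)\le h_e(\tau_e-\tau_e^0)^2\le2h_e\big((\sigma_a-\zeta)^2+(\sigma_b-\zeta)^2\big). \tag{11}$$
The right side is half of the link's share of $Q$. So listing never increases $\Psi$, and at all times
$$\Phi\le\Psi-Q/2. \tag{12}$$
In particular, a cut crossed by no term has zero gradient. Shifting it moves no sensor, so a nonzero gradient would make $\Phi$ unbounded below.

**Step 3: Running time.** Initially $\Psi=\Phi(x^0)$. By (12), the total decrease of $\Psi$, plus half the final $Q$, is at most $\Delta$. Hence $Q\le2\Delta$, and there are $O(\Delta/(\eta\varepsilon))$ shifts.

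Deleting a sensor lowers $\Psi$ by at least $|W|\eta^2$ and examines $O(|W|)$ links. So $O(\Delta/\eta^2)$ links are examined in total, each causing $O(1)$ updates.

The derivative $\psi'$ has $O(L)$ linear pieces, and the links of a family in one piece form a simple set. The gradient and the hubs therefore need $\hat O(1)$ FSO passes and $Mq^{O(1)}$ further time. Fact 2 now gives the time bound.

**Step 4: Comparison with $y$.** Put $B^i=B_\Phi(y,x^i)$, $v^0=y-x^0$ and $v=y-x^1$. Using the initial spring weights $\kappa^0$, define
$$Y=\sum_{\text{hubs}}\min_z\sum_a\kappa_a^0\,\chi(v_a^0-z).$$
A window contributes at most $\sum_{a,b\in W}\chi(v_a^0-v_b^0)$, by averaging over $z=v_b^0$. For stars, apply Lemma 1(ii), noting that $v^0$ does not depend on the samples. Their expected contribution is at most $\hat O(q^2)\sum_{\text{near}}h_e\chi(v_e^0)$. Lemma 2 gives
$$\mathbb EY\le\hat O(q^{10})B^0. \tag{13}$$

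In each hub with members remaining, let $\bar v$ and $\bar\sigma$ be the means under the final weights. Extend $v$ by giving the hub coordinate the value $\bar v$. Since $v_a=v_a^0-\sigma_a$ and weights only decrease, Jensen's inequality gives
$$Z:=\sum_{\text{hubs}}\sum_a\kappa_a\chi(v_a-\bar v)\le O(Y+Q).$$

We now differentiate the identity
$$\Phi=\Psi-Q+\sum_{e\text{ unlisted}}w_eB_\psi(\tau_e,\tau_e^0)$$
along $v$, treating its three parts in turn.

- The derivative of $Q$ equals $2\sum\kappa_a(\sigma_a-\bar\sigma)(v_a-\bar v)$. By Step 2 and (6), its magnitude is $O(Q/\eta'+\eta'Z)$.
- The unlisted links contribute at most $\sum2h_e|\tau_e-\tau_e^0|\,|v_e|$ in magnitude, summed over the near ones. By (6), (11) and $\sum h_e\chi(v_e)\le Z$, this has the same bound.
- For $\Psi$ we use (10). Springs contribute at most $\hat O(M)+Z$ to its sum of lengths. A listed link with $w_e2^{-|\tau_e|}\ge2$ is near at $x^1$ and contributes $O(1+w_e2^{-|\tau_e|}\chi(v_e))$. Every other listed link has $u_e\le O(L)/(1+|\tau_e|)$. By Lemma 2 at $x^1$, listed links contribute $\hat O(\Delta/\eta^2+q^8B^1)$ in total.

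Since $-\langle\nabla\Phi(x^1),v\rangle=B^1+\Phi(x^1)-\Phi(y)$, we obtain
$$B^1+\Phi(x^1)-\Phi(y)\le\hat O\big(\eta M+\Delta/\eta+\eta q^8B^1+\eta'Y\big).$$
Take expectations and use (13). The coefficients of $B^1$, $B^0$ and $M$ on the right tend to zero, and that of $\Delta$ is at most $A$. This proves (9). ∎

For a design $\mathcal G$ and a number $\Gamma$, call $y$ *good* if
$$F_{\mathcal G}(y)\le F^*+\hat O(\Gamma),\qquad S(y)\le\hat O(Pq^5).$$
The next lemma may enlarge the hidden factors. This is harmless, because Algorithm 1 invokes it $O(1)$ times.

**Lemma 4** (Path following). *Suppose a good point exists, and we are given $x^\circ$ with $S(x^\circ)\le\hat O(Pq^6)$. With high probability, a good point $x$ can be found in time $NK^{1+\beta/2}q^{O(1)}$. Moreover, every good $y$ fixed before the call satisfies $\mathbb EB_{F_{\mathcal G}}(y,x)\le\hat O(\Gamma)$.*

*Proof.* **Centering.** Let $\Phi$ satisfy the hypotheses of Lemma 3. Being convex, piecewise quadratic and bounded below, it has a minimizer $y$. Put $\mathrm{gap}=\Phi(x)-\Phi(y)$ and
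$$\Pi=\tfrac12B_\Phi(y,x)+(A+1)\,\mathrm{gap}.$$
By (9), one call to Algorithm 2 gives $\mathbb E\Pi_{\rm new}\le\frac A{A+1}\Pi+M$.

The spread bound makes $\Pi$ polynomially bounded. After $O(A\log K)$ calls, the expected gap is therefore at most $2M$. The gap never increases, so after $O(A\log^2K)$ calls it is at most $4M$ with high probability. We call this *centering*.

**Legs.** A *leg* centers successively for $\Phi_i=\Phi_0+(i/D)\Theta$, $i=1,\dots,D$. It starts from a point $x_0$ of gap at most $5M$ for $\Phi_0$, and produces $x_1,\dots,x_D$. Since $\Phi_i(x_i)\le\Phi_i(x_{i+1})+5M$, the total decrease achieved by all calls in a leg is
$$\sum_i\big(\Phi_{i+1}(x_i)-\Phi_{i+1}(x_{i+1})\big)\le5MD+\frac{\Theta(x_0)-\Theta(x_D)}D. \tag{14}$$

Let $H^\circ$ be $H$ with all anchors replaced by $x^\circ$. It is the regularizer of additional groups with $E=\emptyset$, and it is minimized at $x^\circ$. Because $|\psi'|\le1$ and $\psi(t)\ge|t|$,
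$$H\le H^\circ+H(x^\circ),\qquad H^\circ\le H+H(x^\circ).$$
Put $R=qH+H^\circ$.

**First leg.** Let $\Theta=q\langle\nabla H(x^\circ),x-x^\circ\rangle$ and $\Phi_0=R-\Theta$. Then $x^\circ$ minimizes $\Phi_0$, and $\Phi_D=R$.

We have $|\Theta|\le qH^\circ$. Convexity gives $\Theta\le qH$, and hence $H^\circ\le\Phi_i$. Also $\Phi_i(x^\circ)=R(x^\circ)\le\hat O(Pq^7)$. It follows that $\Phi_i(x_i)\le\hat O(Pq^7)$ and $\Phi_{i+1}(x_i)\le\hat O(Pq^8)$.

On every sublevel set used, $H$ and $H^\circ$ are therefore $\hat O(Pq^8)$. So the spread is at most $PK$ and Lemma 3 applies. The right side of (14) is at most $5MD+\hat O(Pq^8)/D$.

**Remaining legs.** Put $G=F_{\mathcal G}-F^*\ge0$; the unknown constant does not affect the algorithm. Choose a power of two $\lambda=K^{-O(1)}$, smaller than $Pq^6/\Gamma$, with $\lambda G\le1$ at the current point. That point has gap at most $5M$ for $R+\lambda G$.

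Run a leg with $\Phi_0=R+\lambda G$ and $\Theta=\lambda G$, and then double $\lambda$. Stop when $\lambda\ge Pq^6/\Gamma$, which takes $O(\log K)$ legs.

Every good $y$ has $\Phi_i(y)\le\hat O(Pq^6)$ throughout. The same bound then holds for $\Phi_i(x_i)$, and also for $\Phi_{i+1}(x_i)$, because $0\le\Theta\le\Phi_i$. So Lemma 3 again applies, and (14) is at most $5MD+\hat O(Pq^6)/D$.

The total time is $(DNK^\beta+P/D)q^{O(1)}$. Choose a power of two $D=\Theta(K^{1-\beta/2})$. The final point satisfies $qS(x)+\lambda G(x)\le\hat O(Pq^6)$, so it is good.

**Divergence bound.** Finish with $O(\log K)$ further calls for the final $\Phi$. Each has $\Delta\le4M$. For a good $y$, inequality (9) and $\Phi\ge0$ give
$$\mathbb EB^1\le\tfrac12B^0+O(\Phi(y)+AM).$$
Since $AM\le P$, we end with $\mathbb EB_\Phi(y,x)\le\hat O(Pq^6)$. The claim follows from $B_\Phi\ge\lambda B_{F_{\mathcal G}}$. ∎

Fix a minimizer $x^*$ of $F$ whose coordinates differ by at most $MU$. One exists: $F$ is affine in any gap larger than $U$ between consecutive sorted coordinates. At a minimizer its slope is zero, so the gap can be shrunk to $U$.

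**Lemma 5** (Invariant). *With probability $1-o(1)$, the following hold before and after every round of Algorithm 1.*

*(i) A good point exists, and the current point has $S(x)\le\hat O(Pq^6)$. After a round, the current point is itself good.*

*(ii) Settled groups contribute $\hat O(Pq^4)$ to $S(x^*)$, and pending groups contribute $\hat O(Pq^5)$.*

*(iii) The ratio $|t_e(p)|/s$ is $\hat O(q)$ in settled groups and $\hat O(q^2)$ in pending groups.*

*Proof.* Algorithm 1 has $O(1)$ rounds in total. Each multiplies the number of groups by at most three and adds $O(1)$ tests to a formula. So all sets stay simple, and there are $\hat O(1)$ groups per factor. By Lemma 1(i), a pending set shrinks by a factor $q$ in each round. No group is therefore pending when step 1 recurs.

Regard the initial groups as settled. They satisfy (ii) and (iii), the point $x^*$ is good, and $S(0)=0$.

**Step 1 of the algorithm.** All spreads are multiplied by $q$. Replace a good point $y$ by $x^*+(y-x^*)/q$. By joint convexity in position and scale, its error is at most $1/q$ times the old error. Its new spread is at most $qS_{\rm old}(x^*)+S_{\rm old}(y)\le\hat O(Pq^5)$. The current point had spread $\hat O(Pq^5)$ and now has $\hat O(Pq^6)$. So (i)–(iii) hold.

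**Steps 2–4.** After the scales are halved, both a good point $y$ and $y'=(y+x^*)/2$ are good. This follows from monotonicity in the scale for $y$, and from joint convexity for $y'$.

Each change in steps 3 and 4 raises the objective by at most $2mc's'\le2\Gamma/N$ at every point. There are $\hat O(N)$ such changes, and spreads at most double. Thus $y$ and $y'$ are good for the temporary design, and Lemma 4 applies. Its output $x$ is also good for the actual design.

For a pending group $g$, let $E_g^-=\{e\in E_g:|t_e(x)|<s_g'\}$. Each of these pairs has a term of scale $s_g'$ and weight $c_g's_g'\ge\Gamma/(2Nm_g)$ in the temporary design. By (7) and Lemma 4,
$$\mathbb E\sum_g\frac1{m_g}\sum_{e\in E_g^-}\chi\Big(\frac{t_e(z)-t_e(x)}{s_g'}\Big)\le\hat O(N) \tag{15}$$
for $z=y$ and for $z=y'$. Since $x^*-x=2(y'-x)-(y-x)$, inequality (15) also holds for $z=x^*$.

**Step 5.** Pairs moved to scale $qs$ satisfy $|t_e(x)|\ge Lqs$, so their value at $x$ does not change. Increasing a scale by $q$, here or in step 3, turns the pending bounds in (ii) and (iii) into the settled bounds. The groups with new partitions have zero spread at $x$. Hence $x$ remains good. These new groups satisfy (iii) because $|t_e(x)|<qLs$.

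It remains to bound their spread at $x^*$. Apply Lemma 1(ii) with $v=(x^*-x)/s_g'$, which is fixed before the sampling. The rate is at most $\hat O(Kq)/m_g$, so (15) gives
$$\mathbb E\sum_g\sum_C\min_z\sum_{a\in C}\chi(v_a-z)\le\hat O(NKq^3).$$
Since $|t|\le1+\chi(t)$, the same bound holds with absolute values. Passing to sums over pairs costs a factor $2K$, and changing the unit from $s'$ to $s$ costs $qL$. The expected new spread at $x^*$ is thus $\hat O(Pq^4)$.

Markov's inequality with a factor $\log K$ proves (ii) with probability $1-O(1/\log K)$. A union bound over the rounds finishes the proof. ∎

**We can now complete the proof of Theorem 1.**

*Proof.* By Lemmas 4 and 5, with probability $1-o(1)$ the algorithm takes time $NK^{1+\beta/2}q^{O(1)}$ and reaches a point with $F(x)\le F^*+\hat O(1/K)$.

The rounding $z=\lfloor x+\xi\mathbf 1\rfloor$ is unbiased. Each difference $z_a-z_b$ is the floor or the ceiling of $x_a-x_b$, and $|\cdot-d_e|$ is affine between these two integers. Hence $\mathbb EF(z)=F(x)$. The same identity at $x^*$ shows that $F^*$ is an integer. Therefore $z$ is optimal with probability $1-o(1)$.

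Run $O(\log K)$ independent copies, aborting any that exceeds the time bound. Evaluate their outputs with the FSO and keep the best. Finally, choose $\gamma$ so small that $q^{O(1)}\log K\le K^\epsilon$. ∎

## 7 Appendix C: Implementation Details of the FSO

We describe row sums; column sums are symmetric. A sparse factor is the zero template with $O(K)$ exceptional pairs, whose effect on row sums and row-prefix counts is computed directly.

To draw a sample, first obtain the row counts. Then draw the ranks of the sampled pairs using geometric skips. With high probability there are $\hat O(Kq)$ ranks per factor, and it remains to locate their columns.

### 7.1 C-1: Template without Offsets

In each factor, sort the columns by index and by each vector $u'$ in the tests. Call an intersection of dyadic intervals, one from each order, *canonical*. The canonical sets form $\hat O(1)$ partitions of $[K]$. For a fixed row and a fixed outcome of the bit tests, the admissible columns in any prefix are a disjoint union of $\hat O(1)$ canonical sets.

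For a parameter $\ell$, at most $\hat O(\ell)$ canonical sets have more than $K/\ell$ elements. Form their indicator vectors, both plain and weighted by $u$. Multiply these by the $0/1$ matrix, with zero diagonal, that describes each outcome of the bit tests. There are $\hat O(1)$ such matrices, and the factors share them. Since $N\ge K$, the products take time $\hat O(N\ell K^{\omega-1})$.

Any row sum or row-prefix count now takes time $\hat O(K/\ell)$, by looking up the large sets and scanning the small ones. Binary search locates each sampled column within the same bound. The cost per factor is
$$\hat O(\ell K^{\omega-1}+qK^2/\ell).$$
Taking $\ell=K^{(3-\omega)/2}$ gives $\beta=(1+\omega)/2$. With Theorem 1, this proves Theorem 2(b). ∎

### 7.2 C-2: Template with Arbitrary Offsets

Process $K$ factors at a time, and treat the $\hat O(1)$ possible shapes of formula separately. After scaling, a comparison asks for the sign of an integer $X_{fa}+Y_{fb}+Z_{ab}$. We turn it into equalities by the prefix technique of [19]. Let
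$$\Sigma_j=\lfloor X_{fa}/2^j\rfloor+\lfloor Y_{fb}/2^j\rfloor+\lfloor Z_{ab}/2^j\rfloor.$$
Then $\Sigma_j\in2\Sigma_{j+1}+\{0,1,2,3\}$, and $|\Sigma_j|\le3$ for all $j$ beyond some $O(\log K)$. If $|\Sigma_{j+1}|\ge4$, then $\Sigma_j$ has the same sign and magnitude at least $4$.

So either $|\Sigma_0|\le3$, or there is a unique $j$ with $|\Sigma_{j+1}|\le3<|\Sigma_j|\le9$. In the second case, $\Sigma_0$ has the sign of $\Sigma_j$. The comparison is thus a disjoint union of $O(\log K)$ cases, each a conjunction of at most two equalities.

Bit tests and the condition $a\ne b$ are equalities of the same form. A conjunction of $O(1)$ equalities packs into one by positional encoding. Hence $\hat O(1)$ calls to Fact 1 give all row counts. Sums of $u_b$ and $d_{ab}$ follow by shifting them to be nonnegative and counting one bit at a time. This costs $\hat O(K^{2-\delta})$ per factor.

For sampling, put $\ell=K^{\delta/2}$. Scan directly the $\hat O(Kq/\ell)$ rows that have more than $\ell$ sampled ranks. Locate all other ranks by $\ell$ binary searches, each running simultaneously in all rows and factors. The cost per factor is
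$$\hat O(qK^2/\ell+\ell K^{2-\delta})=\hat O(qK^{2-\delta/2}).$$
Theorem 1 then gives time $O(NK^{2-\delta/4+\epsilon})$, which proves Theorem 2(a). ∎

### 7.3 C-3: Proof of Theorem 3

Given $k\times k$ matrices $X,Y,Z$ and $j\in\{-1,0,1\}$, take a bipartite template on $2k$ nodes with unit capacities and offsets $d_{a,k+b}=j-Z_{ab}$. Make $k$ disjoint copies. In copy $f$, pin $x_a-x_0$ to $X_{fa}$ and $x_{k+b}-x_0$ to $-Y_{fb}$, where $x_0$ is a root variable.

Absolute-value penalties of weight $k+1$ enforce these values, since each variable occurs in only $k$ template terms. After padding, $N$ and $K$ are both $\Theta(k)$, with $N\ge K$. The optimum is
$$F_j^*=\sum_{f,a,b}|X_{fa}+Y_{fb}+Z_{ab}-j|.$$
For an integer $t$, we have $|t+1|-2|t|+|t-1|=2\cdot\mathbf 1[t=0]$. So $F_{-1}^*-2F_0^*+F_1^*$ is twice the number of zero triangles, and three calls decide Exact Triangle. ∎

## References

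[1] T. Ajanthan, R. Hartley, M. Salzmann. Memory efficient max flow for multi-label submodular MRFs. CVPR, 2016.

[2] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. FOCS, 2024. arXiv:2407.10830.

[4] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS, 2020.

[5] T. M. Chan, V. Vassilevska Williams, Y. Xu. Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more. STOC, 2023.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.

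[7] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. FOCS, 2020.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[9] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NIPS, 2013.

[10] P. L. Hammer, P. Hansen, B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. Mathematical Programming, 1984.

[11] H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.

[12] A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. STOC, 2001.

[13] J. Li, A. Wice. Maximum flow without the outer IPM. arXiv:2608.17384, 2026.

[14] J. Matoušek. Computing dominances in $E^n$. Information Processing Letters, 1991.

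[15] D. Schlesinger, B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.

[16] O. Trabelsi. (Almost) ruling out SETH lower bounds for all-pairs max-flow. arXiv:2304.04667.

[17] O. Trabelsi. Rounded potentials certify exact maximum flow. arXiv:2611.20475, 2026.

[18] V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. Journal of the ACM, 2018.

[19] V. Vassilevska Williams, R. Williams. Finding, minimizing, and counting weighted subgraphs. SIAM Journal on Computing, 2013.

[20] V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. SODA, 2024.

[21] I. E. H. Yen, X. Huang, K. Zhong, R. Zhang, P. Ravikumar, I. S. Dhillon. Dual decomposed learning with factorwise oracles for structural SVMs of large output domain. NIPS, 2016.
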